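# FINITE WINDOWS NEED NOT IDENTIFY RANK-DEFICIENT DIFFUSION BRIDGES: SMOOTH COUNTEREXAMPLES TO BACKWARD UNIQUENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With constant full-rank noise and a regular drift, or with controllable linear dynamics, the control of a diffusion bridge on any time window determines the terminal conditioning. We show that this can fail for smooth nonlinear dynamics with rank-deficient noise. Suppose the noise is constant, and the drift has bounded derivatives and uniformly transports a forced direction into an unforced one, as in underdamped Langevin dynamics. We construct arbitrarily small smooth forces, depending on time and the full state, under which two different conditionings have identical controls until arbitrarily close to the terminal time. For potential-free Langevin dynamics with periodic positions, small smooth changes of the force and noise amplitude erase all but finitely many Fourier modes of the terminal position. An additional large linear force makes that position exactly uniform from every initial state. We also construct a time-homogeneous Hörmander diffusion on the four-torus whose transition operators have infinite-dimensional kernels. Backward uniqueness therefore fails for kinetic and Hörmander equations with $C^\infty$ coefficients.

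## 1 INTRODUCTION

A diffusion bridge is specified by a terminal weight and executed by a feedback control. Control-consistency methods learn this control from relations between its values at different times (Howard et al., 2026). When the noise is rank deficient, the control shows only part of the underlying state-space covector. Finite-Horizon Bridge Control (FBC) recovers the rest from a time window, using noise directions transported by the drift (Anonymous, 2027). Its recovery is exact for controllable affine systems.

This suggests that a window of rank-deficient controls is as informative as a full-rank control. A full-rank control determines more than the covector: by backward uniqueness for parabolic equations, it determines the terminal weight and hence the whole bridge. The same holds on a window for controllable linear systems. We ask whether it holds for smooth nonlinear systems.

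It need not, and the cause is the geometry that FBC exploits. On a window of length $\delta$, the kinetic Gramian has eigenvalues of orders $\delta$ and $\delta^3$, and its weak direction turns as the window moves. A wave aligned with the weak direction can briefly decay more slowly than a wave of much lower frequency. A tiny force can use this interval to replace the low frequency by the high one. Infinitely many replacements fit into a finite time, after which nothing is left.

We prove three results.

- **Constant noise.** Every system with bounded drift derivatives and uniform transport into an unforced direction loses identifiability under an arbitrarily small smooth force that depends on time and state. Among controllable linear systems, identifiability is stable under such forces exactly when the noise has full rank.
- **Exact loss of memory.** For potential-free Langevin dynamics with periodic positions, one perturbation of force and noise amplitude removes all high Fourier modes of the terminal position. With a large linear force added, every bridge conditioned on position has zero control outside an arbitrarily short final interval.
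- **Time-homogeneous dynamics.** With state-dependent noise, the semigroup of a smooth Hörmander diffusion on a compact manifold need not be injective.

## 2 RELATED WORK

**Bridge controls and finite-window recovery.** Howard et al. (2026) characterize elliptic bridges by self-consistency, an endpoint constraint and gradient form. Anonymous (2027) proves affine covector recovery and derives the Gramian scales used here. Malliavin formulas represent hypoelliptic covectors in terms of terminal data (Arnaudon & Thalmaier, 2010; Pidstrigach et al., 2025). These results pass information from later times to earlier ones, and ours do not contradict them. We show that this passage can destroy information.

**Backward uniqueness.** Uniformly parabolic equations with Lipschitz leading coefficients have backward uniqueness (Lions & Malgrange, 1960). Miller (1974), building on Pliś (1963), showed that Hölder coefficients do not suffice. For Kolmogorov-type operators, Wang & Zhang (2012) and Cao et al. (2026) prove backward uniqueness under structural assumptions on the coefficients. To our knowledge, no smooth counterexample was known for kinetic or Hörmander diffusions.

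**Non-uniqueness constructions.** Handing a solution from one mode to the next is the idea of Pliś and Miller. Using approximate waves and making their residual divisible is standard in local non-uniqueness theory (Hörmander, 1975; Alinhac & Baouendi, 1995). Bahouri (1986) showed that spatial unique continuation can fail for a sum of squares with a smooth potential. We need real, globally bounded solutions for a Markov generator, so no potential is available. The new steps are to drive the handover by the turning Gramian and to erase infinitely many prescribed modes with the same coefficients.

## 3 PRELIMINARIES

Consider a reference diffusion with $X_s\in\mathbb R^n$ and $W_s\in\mathbb R^m$,

$$dX_s=b(s,X_s)\,ds+G(s,X_s)\,dW_s,\qquad 0\le s\le T. \tag{1}$$

A terminal weight $F$ defines a Doob function, a covector and an executable control:

$$h_F(s,x)=\mathbb E[F(X_T)\mid X_s=x],\qquad u_F=\nabla\log h_F,\qquad v_F=G^\top u_F. \tag{2}$$

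We call $F$ *regular* if it is bounded together with all its derivatives and $\inf F>0$.

**Definition 3.1.** The diffusion is *window-identifiable* if the following holds for all regular $F,F'$ and all $0\le s_0<s_1<T$. Whenever $v_F(s,x)=v_{F'}(s,x)$ for every $s\in[s_0,s_1]$ and every $x$, the ratio $F/F'$ is constant.

For constant noise we use the following regularity assumption.

**(R)** $G$ is constant, $b$ is smooth, and $\nabla_xb$ is bounded together with all its derivatives in $(s,x)$.

We perturb the reference by a force that acts only in the noise directions:

$$dX_s=[b(s,X_s)+Gf(s,X_s)]\,ds+G\,dW_s. \tag{3}$$

With $\langle x\rangle=(1+|x|^2)^{1/2}$, its size is measured by

$$\|f\|_N=\max_{j+|\alpha|\le N}\ \sup_{s,x}\ \langle x\rangle^{-j}\,|\partial_s^j\partial_x^\alpha f(s,x)|. \tag{4}$$

The weight affects only time derivatives and accounts for the linear growth of $b$. A smooth function is *admissible* if all these norms are finite.

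**Proposition 3.2 (Classical cases).** *System (3) is window-identifiable in each of the following cases:*

*(a) (R) holds, $\operatorname{rank}G=n$, and $f$ is admissible;*

*(b) $b(s,x)=Ax$, the pair $(A,G)$ is controllable, and $f=0$.*

All proofs are in Appendix B.

## 4 LOSS OF IDENTIFIABILITY UNDER RANK DEFICIENCY

### 4.1 Constant Noise

The next condition says that the drift carries a forced direction into an unforced one.

**(T)** There are $\nu\in\mathbb R^n$ and a unit vector $e\in\mathbb R^m$ such that
$$G^\top\nu=0,\qquad \inf_{s,x}\ \nu^\top\nabla_xb(s,x)\,Ge>0.$$

For underdamped Langevin dynamics, $b=(p,-\nabla V(q)-\gamma p)$ and $G=(0,I)^\top$. Condition (T) holds with $\nu\cdot x=q_1$. Condition (R) holds if the derivatives of $V$ of order at least two are bounded.

**Theorem 4.1 (Small forces destroy identifiability).** *Assume (R) and (T). For every sufficiently large $K$ there is an admissible force $f_K$, vanishing for $s\le T-2K^{-5/8}$, such that system (3) satisfies*

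$$\mathbb E[\cos(K\nu\cdot X_T)\mid X_s=x]=0\qquad\text{for all }x\text{ and all }s\le T-2K^{-5/8}. \tag{5}$$

*Moreover, $\|f_K\|_N\le C_{N,a}K^{-a}$ for all $N$ and $a$.*

The weights $F_\pm=1\pm\frac12\cos(K\nu\cdot x)$ therefore have $h=1$, $u=0$ and $v=0$ throughout $[0,T-2K^{-5/8}]\times\mathbb R^n$. Even perfect covector recovery cannot separate them there. For Langevin dynamics, the perturbed system still satisfies Hörmander's condition with one drift bracket.

**Corollary 4.2 (Rank dichotomy).** *Let $b(s,x)=Ax$ with $(A,G)$ controllable. If $\operatorname{rank}G=n$, then (3) is window-identifiable for every admissible $f$. If $\operatorname{rank}G<n$, then for all $N$ and $\varepsilon>0$ some admissible $f$ with $\|f\|_N<\varepsilon$ makes it not window-identifiable.*

### 4.2 Exact Loss of Memory in Position

Theorem 4.1 removes one observable. Underdamped bridge problems often condition on the terminal position, and we can treat all such conditionings at once. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. On $\mathbb T^d\times\mathbb R^d$, consider

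$$dq^i_s=p^i_s\,ds,\qquad dp^i_s=\big[(\alpha(s)-\gamma)p^i_s+f(s,q^i_s,p^i_s)\big]ds+\sqrt{1+g(s,q^i_s,p^i_s)}\,dW^i_s. \tag{6}$$

**Theorem 4.3 (Erasing the terminal position).** *Fix $\gamma\ge0$, $0<\delta<T$, $N\in\mathbb N$ and $0<\varepsilon<1/2$. In each statement below, $f$ and $g$ are admissible, vanish for $s\le T-\delta$, and satisfy $\|f\|_N+\|g\|_N<\varepsilon$.*

*(a) For $\alpha=0$, there are $f,g$ and $K_0$ with the following property. From every state at every time $s\le T-\delta$, the density of $q_T$ is a trigonometric polynomial of degree less than $K_0$ in each variable.*

*(b) There are $f,g$ and $\alpha\in C_c^\infty((T-\delta,T))$ such that, from every state at every time $s\le T-\delta$, the position $q_T$ is exactly uniform on $\mathbb T^d$.*

In (a), the control on $[0,T-\delta]$ depends on a weight $F(q)$ through only finitely many Fourier coefficients. In (b), it vanishes there for every such weight, and also for the hard constraint $q_T=q^\star$. The function $\alpha$ in (b) is not small.

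### 4.3 Time-Homogeneous Dynamics

Neither explicit time dependence nor a noncompact state space is needed for the failure.

**Theorem 4.4 (A non-injective Hörmander semigroup).** *There are smooth vector fields $V_0,V_1,V_2$ on $\mathbb T^4$, satisfying the parabolic Hörmander condition everywhere, such that the Markov semigroup generated by $V_0+\frac12(V_1^2+V_2^2)$ obeys*

$$\dim\{\varphi\in C^\infty(\mathbb T^4):P_t\varphi=0\}=\infty\qquad\text{for every }t>0.$$

For small $\varphi$ in this kernel and $t<T$, the weight $1+\varphi$ has zero control on $[0,T-t]$.

## 5 FINITE-TIME GEOMETRY OF THE CONSTRUCTION

### 5.1 Transported Noise Directions

Assume (R) and write $t=T-s$. Let $x(t,y)$ solve $\partial_tx=-b(T-t,x)$ with $x(0,y)=y$. Define

$$M=\nabla_yx,\qquad Z=M^{-1}G,\qquad D=Z^\top\nabla_y,\qquad \mathcal P=\partial_t-\tfrac12D^2,$$

where $D^2=\sum_iD_i^2$. For $w(t,y)=h_F(T-t,x(t,y))$, the backward Kolmogorov equation of (3) becomes

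$$\mathcal Pw=f\cdot Dw,\qquad w(0,\cdot)=F. \tag{7}$$

If $Z$ is independent of $y$ and $f=0$, the wave $e_\xi(y)=e^{i\xi\cdot y}$ is damped on an interval $J$ by the factor $e^{-E_\xi(J)}$, where

$$\omega_\xi(t)=Z(t)^\top\xi,\qquad E_\xi(J)=\tfrac12\int_J|\omega_\xi|^2\,dt. \tag{8}$$

Thus $2E_\xi(J)$ is the finite-window Gramian evaluated at $\xi$.

### 5.2 A Cascade of Waves

We use a sequence of waves in which the $j$th is almost undamped near a time $t_j$. Given $K$, $\tau\le1$ and $t_0$, set

$$K_j=2^{8j}K,\qquad \tau_j=2^{-5j}\tau,\qquad t_{j+1}=t_j+\tau_j,\qquad \Gamma_j=K_j^2\tau_j^3=2^j\Gamma_0.$$

The times increase to a limit $t_\infty<t_0+2\tau$.

**Lemma 5.1 (Crossing of decay rates).** *Suppose that continuous functions $\omega_j(t,y)$ satisfy*

$$c_0K_j|t-t_j|-C_0\le|\omega_j|\le C_0\big(K_j|t-t_j|+1\big)\qquad\text{for }|t-t_j|\le2\tau_j,\ t\ge t_0. \tag{9}$$

*Define $E_j$ by $\partial_tE_j=\frac12|\omega_j|^2$, $E_0(t_0,\cdot)=0$ and $E_{j+1}(t_{j+1},\cdot)=E_j(t_{j+1},\cdot)$. There are $\kappa\in(0,1/100)$ and $c>0$, depending only on $c_0,C_0>0$, such that for large $\Gamma_0$,*

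$$\frac{E_j-E_{j+1}}{t-t_{j+1}}\ge\frac{c\,\Gamma_j}{\tau_j}\qquad\text{when }0<|t-t_{j+1}|\le\kappa\tau_j. \tag{10}$$

*Furthermore, $E_j\ge c\,\Gamma_j$ on $[t_j,t_{j+1}]$ for $j\ge1$.*

Wave $j+1$ is exponentially smaller than wave $j$ shortly before $t_{j+1}$, and exponentially larger shortly after. We insert the new wave while it is small and remove the old wave once it has become small.

### 5.3 Erasing a Line of Frequencies

For Theorems 4.3 and 4.4, let $I$ be a compact interval. Let $Z:I\to\mathbb R^2$ be smooth with $\det(Z,\dot Z)\ne0$, and put $D=Z(t)\cdot\nabla_y$. We study

$$\mathcal Pw=fDw+\tfrac12gD^2w\qquad\text{on }I\times\mathbb T^2. \tag{11}$$

**Proposition 5.2 (Simultaneous erasure).** *For all $c_1,\varepsilon>0$ and $N$ there is $K_0$ with the following property. Let $\xi_0\in\mathbb Z^2\setminus\{0\}$ satisfy $|\omega_{\xi_0}|\ge c_1|\xi_0|$ on $I$. Then there are real smooth $f,g$, supported in the interior of $I$, with $\|f\|_{C^N}+\|g\|_{C^N}<\varepsilon$, such that the solution operator of (11) over $I$ annihilates $e_{k\xi_0}$ for every integer $k$ with $|k\xi_0|\ge K_0$.*

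Modes are erased one at a time, from high to low. The difficulty is that erasing one mode changes its neighbours by a relative amount of order one. We show that this change is a nonzero scalar factor, up to an error small enough to remove later.

## 6 CONCLUSION

Transported noise directions can reveal the covector of a rank-deficient bridge, but they can also erase its conditioning from an entire window. Smoothness and Hörmander's condition do not prevent this.

Our results concern exact identifiability, and the modes they remove are already strongly damped. The Langevin perturbations depend on time and momentum and are not analytic in time. Theorem 4.3 also changes the noise amplitude, and it erases only the position. We make no claim about forces that depend on position alone.

## A NOTATION AND STANDARD FACTS

Constants $c,C,a>0$ may change from line to line. They never depend on the large frequency or on the cascade index.

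**Linear equations.** Consider
$$\mathcal Pz=\beta\cdot\nabla z+\beta_0z+\varphi$$
on a bounded time interval. Suppose the real coefficients, the source and the initial datum are smooth, and are bounded together with all their $y$-derivatives. The Feynman–Kac formula gives the unique bounded smooth solution, with no nondegeneracy assumption (Krylov, 1980, Chapter 2). It satisfies

$$\sup_t\|z(t)\|_{C^N}\le C_N\Big(\|z(t_0)\|_{C^N}+\sup_t\|\varphi(t)\|_{C^N}\Big). \tag{12}$$

Here $C_N$ depends only on bounds for the interval length, the coefficients and their $y$-derivatives. If $\beta_0=0$, then also

$$\|z(t)\|_\infty\le\|z(t_0)\|_\infty+\int_{t_0}^t\|\varphi\|_\infty. \tag{13}$$

These facts apply to complex solutions, and to (11) when $|g|\le1/2$. In particular, a bounded smooth solution of a backward Kolmogorov equation equals the corresponding conditional expectation.

**The moving frame.** Put $B(t,y)=\nabla_xb(T-t,x(t,y))$. Then

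$$\partial_tM=-BM,\qquad \partial_tZ=M^{-1}BG. \tag{14}$$

Under (R), Gronwall's inequality bounds all spatial derivatives of positive order of the flow and its inverse, and gives $\langle x\rangle\asymp\langle y\rangle$. Each time derivative costs at most one factor $\langle y\rangle$. Hence $B$, $M^{\pm1}$, $Z$ and $\partial_tZ$ are admissible, and the norms (4) in the two coordinate systems are equivalent.

**Lions–Malgrange theorem.** Let $Q(t,y)$ be symmetric, uniformly positive definite, and bounded together with its first derivatives. Suppose $z\in H^1(0,t_1;L^2)\cap L^2(0,t_1;H^2)$ satisfies
$$\|\partial_tz-\operatorname{div}(Q\nabla z)\|_{L^2}\le C\|z\|_{H^1}$$
for almost every $t$. If $z(t_1)=0$, then $z=0$ on $[0,t_1]$.

## B THEORY AND PROOFS

### B.1 Classical Cases

**Proof of Proposition 3.2.** Let $w,w'$ solve (7) with data $F,F'$, and put $\ell=\log(w/w')$. By hypothesis, $D\ell=0$ on a window. Fix a time $t_1$ in it.

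In case (a), $\nabla\ell(t_1)=0$, so $w(t_1)=c\,w'(t_1)$ for some constant $c$. By (12), the function $z=e^{-\langle y\rangle}(w-cw')$ meets the Lions–Malgrange hypotheses with $Q=\frac12ZZ^\top$. Hence $F=cF'$.

In case (b), we have $\partial_t\log w=\frac12D^2\log w+\frac12|D\log w|^2$, and likewise for $w'$. So $\partial_t\ell=0$ on the window. The vector $\nabla\ell(y)$ is then annihilated by $Z(t)^\top$ for every $t$ in the window. The Gramian is positive definite, so $\nabla\ell=0$, and again $w(t_1)=c\,w'(t_1)$. A Gaussian convolution of the bounded function $F-cF'$ thus vanishes. Taking Fourier transforms gives $F=cF'$. □

**Proof of Corollary 4.2.** The first claim is Proposition 3.2(a). If $\operatorname{rank}G<n$, controllability forces $\operatorname{Range}(AG)\not\subset\operatorname{Range}G$. Some $\nu\in\ker G^\top$ then has $\nu^\top AG\ne0$. This gives (T), and Theorem 4.1 applies. □

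### B.2 The Cascade

**Proof of Lemma 5.1.** The number $K_j\tau_j=(\Gamma_j/\tau_j)^{1/2}$ is large. For $|t-t_{j+1}|\le\kappa\tau_j$, condition (9) gives

$$|\omega_j|\ge\tfrac12c_0K_j\tau_j,\qquad |\omega_{j+1}|\le C_0(2^8\kappa K_j\tau_j+1)\le\tfrac14c_0K_j\tau_j,$$

provided $\kappa$ is small. So $\partial_t(E_j-E_{j+1})\ge c\,\Gamma_j/\tau_j$ there. Integrating from $t_{j+1}$ proves (10).

Each $E_j$ is nondecreasing in time and $E_j(t_j)\ge0$. For $j\ge1$, (9) gives $E_j(t_j)\ge\frac12\int_{t_{j-1}}^{t_j}|\omega_{j-1}|^2\ge c\,\Gamma_j$. □

**Cutoffs.** Choose smooth functions $\chi_j(t)$ by rescaling a fixed monotone profile as follows:

- $\chi_0=1$ initially;
- $\chi_{j+1}$ rises from 0 to 1 on $[t_{j+1}-\kappa\tau_j,\ t_{j+1}-\kappa\tau_j/2]$;
- $\chi_j$ falls from 1 to 0 on $[t_{j+1}+\kappa\tau_j/2,\ t_{j+1}+\kappa\tau_j]$.

On $[t_j,t_{j+1}]$ we have $\chi_j=1$, and among the others only $\chi_{j\pm1}$ can be nonzero. On this interval, (9) and (10) give

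$$\begin{aligned}&E_{j\pm1}\ge E_j&&\text{where }\chi_{j\pm1}\ne0,\\ &E_{j\pm1}\ge E_j+c\,\Gamma_j\ \text{ and }\ |\omega_j|\ge1&&\text{where }\chi'_{j\pm1}\ne0.\end{aligned} \tag{15}$$

### B.3 Nonlinear Drift and Constant Noise

**Proof of Theorem 4.1.** Rotate the Brownian motion so that $e$ is the first basis vector. Use the cascade with $t_0=0$ and $\tau=K^{-5/8}$. At stage $j$, write $R=K_j^{1/8}$, so that

$$K_j=R^8,\qquad \tau_j=R^{-5},\qquad \Gamma_j=R.$$

Put $\|\psi\|'_N=\|\psi\|_N+\|\partial_t\psi\|_N$. A family indexed by $(K,j)$ is *moderate* if each of these norms is bounded by a power of $R$. It is *negligible* if each is $O(R^{-a})$ for every $a$. Moderate families form an algebra, and negligible ones form an ideal in it. Both classes are stable under $D_i$. The reciprocal of a moderate family bounded below in modulus by a power of $R$ is moderate.

**Step 1: phases.** Set $\phi_j(y)=\nu\cdot x(t_j,y)$ and $\omega_j=K_jD\phi_j$. Since $G^\top\nu=0$, we have $\omega_j(t_j)=0$. By (14),

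$$\partial_t\omega_j^\top=K_j\,\nu^\top M(t_j)M(t)^{-1}B(t)G=K_j\big(\nu^\top B(t)G+O(|t-t_j|)\big).$$

Condition (T) now gives, for $|t-t_j|\le2\tau_j$,

$$|\omega_{j,1}|\ge cK_j|t-t_j|,\qquad |\partial_y^\alpha\omega_j|\le C_\alpha K_j|t-t_j|. \tag{16}$$

So Lemma 5.1 applies. Together with all their $y$-derivatives, $\omega_j=O(R^3)$ and $E_j=O(\sum_{i\le j}\Gamma_i)=O(R)$.

**Step 2: approximate waves.** Let $S_j=iK_j\phi_j-E_j$. Since $\partial_tS_j=-\frac12|\omega_j|^2$, we have $\mathcal P(\psi e^{S_j})=e^{S_j}(\partial_t-\mathcal B)\psi$, where

$$\mathcal B\psi=\tfrac12D^2\psi+DS_j\cdot D\psi+\big(\tfrac12D^2S_j-i\omega_j\cdot DE_j+\tfrac12|DE_j|^2\big)\psi.$$

In the variable $t'=(t-t_j)/\tau_j$, the coefficients of $\mathcal B'=R^{-4}\mathcal B$ are bounded in every norm $\|\cdot\|_N'$, uniformly in $(K,j)$. Also $\partial_t-\mathcal B=R^5(\partial_{t'}-R^{-1}\mathcal B')$.

Define $\psi^{(0)}=1$ and $\psi^{(l+1)}=\int_0^{t'}\mathcal B'\psi^{(l)}$. The rescaled $N$th norms of $\psi^{(l)}$ and $\mathcal B'\psi^{(l)}$ are bounded by constants $C_{l,N}$. Let $L=L(R)\to\infty$ so slowly that $C_{l,N}\le R^{1/4}$ for $l,N\le L$. Put $\psi_j=\sum_{l\le L}R^{-l}\psi^{(l)}$.

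Then $\psi_j$ is moderate, and $\psi_j=1+O(R^{-1/2})$ in $C^2_y$. The residual
$$(\partial_t-\mathcal B)\psi_j=-R^{4-L}\mathcal B'\psi^{(L)}$$
is negligible. Set

$$U_j=\psi_je^{S_j},\qquad w_0=\operatorname{Re}\sum_j\chi_jU_j,\qquad H_j=e^{-E_j}.$$

By (15), on $[t_j,t_{j+1}]$ the family $w_0/H_j$ is moderate and $\mathcal Pw_0/H_j$ is negligible. Moreover, $w_0(0,y)=\cos(K\nu\cdot y)$.

**Step 3: solving exactly near the crossings.** Let $\lambda_j=C_1R^{-6}\log R$, with $C_1$ fixed in Step 4. For large $K$, the intervals $J_j=\{t\ge0:|t-t_j|\le2\lambda_j\}$ are disjoint.

Put $\bar E=E_j(t_j,\cdot)$. On $J_j$, the exponents $E_j$ and, when $j\ge1$, $E_{j-1}$ differ from $\bar E$ by $O(\log R)$. The ratios of $H_j$ and $H_{j-1}$ to $e^{-\bar E}$ are therefore moderate, as are their reciprocals.

Starting from zero at the left end of $J_j$, solve

$$\mathcal P\hat z=-D\bar E\cdot D\hat z+\tfrac12\big(|D\bar E|^2-D^2\bar E\big)\hat z-e^{\bar E}\mathcal Pw_0.$$

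The source is negligible. The coefficients and their $y$-derivatives are $O(R^2)$, and $|J_j|\le R^{-2}$. After rescaling time by $R^2$, estimate (12) holds with uniform constants. The equation then bounds the time derivatives, so $\hat z$ is negligible.

The function $z_j=e^{-\bar E}\hat z$ satisfies $\mathcal Pz_j=-\mathcal Pw_0$. Let $\tilde\chi_j$ be a rescaled cutoff that equals 1 for $|t-t_j|\le\lambda_j$ and 0 for $|t-t_j|\ge2\lambda_j$. Set $w=w_0+\sum_j\tilde\chi_jz_j$. On $J_j$,

$$\mathcal Pw=(1-\tilde\chi_j)\mathcal Pw_0+\tilde\chi_j'z_j.$$

Thus $w$ keeps the properties of $w_0$ listed at the end of Step 2. In addition, $\mathcal Pw=0$ for $|t-t_j|\le\lambda_j$.

**Step 4: nondegeneracy elsewhere.** Let $I_j=[t_j+\lambda_j,\ t_{j+1}-\lambda_{j+1}]$. By (10), a neighbouring wave present on $I_j$ is smaller than $H_j$ by a factor $O(R^{-cC_1})$. Two $D$-derivatives cost $O(R^6)$. Fix $C_1$ so large that $w-\operatorname{Re}U_j$ and its first two $D$-derivatives are $O(R^{-1}H_j)$ on $I_j$.

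By (16), on $I_j$ we have $|\omega_{j,1}|\ge R^2$ and $|D_1\omega_{j,1}|\le C|\omega_{j,1}|$. The $y$-derivatives of $E_j$ are $O(R)$. Hence

$$D_1U_j=i\omega_{j,1}\big(1+O(R^{-1})\big)U_j,\qquad D_1^2U_j=-\omega_{j,1}^2\big(1+O(R^{-1})\big)U_j.$$

Put $\eta=D_1w$. Taking real parts gives
$$(\eta/\omega_{j,1})^2+(D_1\eta/\omega_{j,1}^2)^2\ge\tfrac12H_j^2.$$
In particular,

$$\eta^2+|D\eta|^2\ge H_j^2\qquad\text{on }I_j. \tag{17}$$

**Step 5: absorbing the residual into a force.** On $I_j$ define

$$\beta=\frac{\mathcal Pw}{\eta^2+|D\eta|^2},\qquad \widetilde w=w+\beta\eta^2.$$

Set $\beta=0$ outside these intervals. This is smooth, because $\mathcal Pw$ is flat at the endpoints of $I_j$. The product rule gives

$$\mathcal P(\beta\eta^2)=\eta^2\mathcal P\beta+2\beta\eta\,\mathcal P\eta-\beta|D\eta|^2-2\eta\,D\beta\cdot D\eta.$$

Since $\mathcal Pw-\beta|D\eta|^2=\beta\eta^2$, both $\mathcal P\widetilde w$ and $D_1\widetilde w$ contain the factor $\eta$. Consequently $\mathcal P\widetilde w=f_1D_1\widetilde w$, where

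$$f_1=\frac{\beta\eta+\eta\,\mathcal P\beta+2\beta\,\mathcal P\eta-2D\beta\cdot D\eta}{1+\eta D_1\beta+2\beta D_1\eta}. \tag{18}$$

The family $\eta/H_j$ is moderate, and $H_j\beta$ is negligible by (17). In each product in (18), the factors $H_j$ and $H_j^{-1}$ cancel, and at most one time derivative occurs. The denominator is therefore at least $1/2$ for large $K$. On $[t_j,t_{j+1}]$ we obtain $\|f_1\|_N\le C_{N,a}R^{-a}$ for all $N$ and $a$.

For $j\ge1$, Lemma 5.1 gives $H_j\le e^{-cR}$ on this interval. So both $f_1$ and $\widetilde w$ extend smoothly by zero beyond $t_\infty<2K^{-5/8}$.

We have obtained a bounded smooth solution of (7), with $f=f_1e$, that starts at $\cos(K\nu\cdot y)$ and vanishes for $t\ge t_\infty$. Returning to the variables $(s,x)$ proves the theorem. □

**Remark.** The function $z=e^{-\langle y\rangle}\widetilde w$ is Schwartz in $y$ and satisfies $|\mathcal Pz|\le C(|z|+|Dz|)$. The natural kinetic analogue of the Lions–Malgrange theorem is therefore false even for rapidly decaying solutions.

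### B.4 Erasing One Frequency

We now work in the setting of Section 5.3. A *free wave* is a constant multiple of $U_\xi=e^{-E_\xi([t_0,t])}e_\xi$. It solves $\mathcal PU_\xi=0$.

The determinant condition gives $|\omega_\xi|+|\dot\omega_\xi|\ge c|\xi|$. On a short interval $J$, the affine Taylor polynomial of $\omega_\xi$ therefore has $L^2$ norm at least $c|J|^{3/2}|\xi|$. The remainder has norm $O(|J|^{5/2}|\xi|)$. Using monotonicity in $J$ for longer intervals, we get

$$E_\xi(J)\ge c|J|^3|\xi|^2\qquad\text{for all intervals }J\subset I. \tag{19}$$

**Lemma B.1 (Division).** *Let $U$ be a nonzero free wave of frequency $\xi$, with $|\omega_\xi|\ge1$ on an interval. Let $w=(1+r)U$, where $[r]:=|r|+|Dr|+|D^2r|\le1/20$, and put $S=\mathcal Pw/U$. There are unique real $f,g$ for which $w$ solves (11), and*

$$i\omega_\xi f-\tfrac12\omega_\xi^2g=S+O([r]\,|S|). \tag{20}$$

*Their $C^N$ norms are at most $\|S\|_{C^N}$ times a polynomial in $|\xi|$ and $\|r\|_{C^{N+2}}$.*

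*Proof.* Write $\omega=\omega_\xi$. Then $Dw=i\omega(1+r_1)U$ and $D^2w=-\omega^2(1+r_2)U$, where

$$r_1=r-iDr/\omega,\qquad r_2=r-2iDr/\omega-D^2r/\omega^2.$$

Equation (11) reads $i\omega f(1+r_1)-\frac12\omega^2g(1+r_2)=S$. Its left side is a real-linear function of the complex number $i\omega f-\frac12\omega^2g$, within $4[r]\le1/5$ of the identity. Inverting this map proves every claim. □

Define $\nu(t)$ by $Z(t)\cdot\nu(t)=0$ and $\dot Z(t)\cdot\nu(t)=1$. We call $\zeta\in\mathbb Z^2$ *quiet at $t_0$ with size $K$* if it is a nearest lattice point to $K\nu(t_0)$. In that case,

$$\omega_\zeta(t)=K(t-t_0)\big(1+O(|t-t_0|)\big)+O(1). \tag{21}$$

**Lemma B.2 (Erasing a quiet wave).** *Let $\zeta$ be quiet at $t_0$ with large size $K$. Let $\tau$ be small, with $[t_0,t_0+2\tau]\subset I$ and $\Gamma_0=K^2\tau^3\ge K^{1/2}$. There are real smooth $f,g$, supported in $[t_0+\tau/2,\ t_0+2\tau]$ and with $C^N$ norms at most $C_Ne^{-c\Gamma_0}$, under which the solution starting from $e_\zeta$ at $t_0$ vanishes at $t_0+2\tau$.*

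*Proof.* Let $\zeta_0=\zeta$, and let $\zeta_j$ be quiet at $t_j$ with size $K_j$. By (21), Lemma 5.1 applies to $\omega_j=\omega_{\zeta_j}$. Put

$$w=\sum_j\chi_je^{-E_j}e_{\zeta_j}.$$

The residual $\mathcal Pw$ is supported in the intervals where a cutoff changes. On each such interval inside $[t_j,t_{j+1}]$, apply Lemma B.1 with $U=e^{-E_j}e_{\zeta_j}$.

Both $K_j$ and $\tau_j^{-1}$ are bounded by fixed powers of $\Gamma_j$. By (15), the $C^N$ norms of $r$ and $S$ are thus at most $C_Ne^{-c\Gamma_j}$. The same bound holds for $f$ and $g$, which are flat at the ends of the interval. Set them to zero elsewhere.

These bounds and Lemma 5.1 show that $f$, $g$ and $w$ extend smoothly by zero beyond $t_\infty$. □

The next lemma erases one mode and tracks all lower ones. Fix $\xi_0$ as in Proposition 5.2. Constants may depend on $c_1$ but not otherwise on $\xi_0$.

**Lemma B.3 (Selective erasure).** *Let $\xi=k\xi_0$ with $k\ge1$, and suppose $K=|\xi|$ is large. Put $\Delta=K^{-13/12}$, and let $J=[t_0,t_0+2\Delta]\subset I$. There are real smooth $f,g$ supported in $J$, with $C^N$ norms at most $C_N\exp(-cK^{1/12})$, whose solution operator $\mathcal U$ over $J$ satisfies $\mathcal Ue_\xi=0$. For each $\xi'=k'\xi_0$ with $1\le k'<k$, there is $\mu\in\mathbb C$ such that*

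$$\big\|\mathcal Ue_{\xi'}-\mu\,e^{-E_{\xi'}(J)}e_{\xi'}\big\|_\infty\le C\exp(-cK^{5/2}),\qquad |\mu|\ge1/K. \tag{22}$$

*Proof.* **Step 1: transfer to a quiet wave.** Put $t_*=t_0+K^{-23/12}$. Let $\zeta$ be quiet at $t_0$ with size $K^{23/8}$, and let $\theta=\zeta-\xi$. Normalize all free waves at $t_0$. Unless an interval is shown, exponents $E$ in this proof refer to $[t_0,t_*]$.

By (21) and the hypothesis on $\xi_0$,

$$\Gamma:=E_\xi\asymp K^{1/12},\qquad E_\zeta=O(1),\qquad |\omega_\zeta(t_*)|\asymp K^{23/24}.$$

Set $\epsilon=e^{-2\Gamma/3}$. We use two pulses of length $K^{-10}$, starting at $t_0$ and $t_*$. Let $\chi_+$ rise monotonically from 0 to 1 on the first. Let $\chi_-$ fall monotonically from 1 to 0 on the second. Define

$$w=\chi_-U_\xi+\epsilon\chi_+U_\zeta.$$

Apply Lemma B.1 with $U=U_\xi$ on the first pulse and $U=\epsilon U_\zeta$ on the second. The respective sources are

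$$S=\epsilon\chi_+'\,U_\zeta/U_\xi,\qquad S=\epsilon^{-1}\chi_-'\,U_\xi/U_\zeta.$$

Let $\epsilon_*=\epsilon$ on the first pulse and $\epsilon_*=\epsilon^{1/2}$ on the second. Each $C^N$ norm of $r$, $S$, $f$ and $g$ is at most $\epsilon_*$ times a polynomial in $K$. The coefficients depend on $y$ only through $e_\theta$. After the second pulse, $w=\epsilon U_\zeta$.

**Step 2: the action of one pulse.** Let $V$ be a free wave with $|V|\le1$ and frequency $\xi''$, where $|\omega_{\xi''}|\le CK$ on the pulse. Let $\varrho(t)$ be the ratio of $\omega_{\xi''}$ to the $\omega$ of the dominant wave $U$. Put $m(\varrho)=(\varrho^2+\varrho)/2$. By (20),

$$\begin{aligned}fDV+\tfrac12gD^2V&=\big(\varrho^2\operatorname{Re}S+i\varrho\operatorname{Im}S\big)V+O(K^a\epsilon_*^2)\\&=\big(m(\varrho)S+m(-\varrho)\bar S\big)V+O(K^a\epsilon_*^2).\end{aligned}$$

Let $V_1$ vanish at the start of the pulse and solve

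$$\mathcal PV_1=\big(m(\varrho)S+m(-\varrho)\bar S\big)V.$$

It has only the frequencies $\xi''\pm\theta$, and its size is $O(K^a\epsilon_*)$. Thus $V+V_1$ solves (11) up to an error $O(K^a\epsilon_*^2)$. By (13), the true solution entering the pulse as $V$ equals

$$V+V_1+O(K^a\epsilon_*^2). \tag{23}$$

All free waves involved here have $|\omega|\le CK$. During a pulse, they change by a factor $1+O(K^{-8})$.

**Step 3: a lower mode survives.** Write $\xi'=\rho\xi$, so that $0<\rho\le1-1/K$. Let $w'$ be the solution starting from $e_{\xi'}$. On the first pulse, $\varrho=\rho$. Equation (23) and free evolution give

$$w'(t_*)=\big(U_{\xi'}+\epsilon m_+U_{\xi'+\theta}+\epsilon m_-U_{\xi'-\theta}\big)(t_*)+O(K^a\epsilon^2),$$

with $|m_\pm|\le1+O(K^{-8})$. Since $\xi'-\theta=(1+\rho)\xi-\zeta$, we have
$$E_{\xi'-\theta}\ge(\sqrt\Gamma-C)^2\ge2\Gamma/3.$$
The third term can therefore be absorbed into the error.

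Apply (23) on the second pulse to each of the first two terms, and apply (13) to the error. The resulting errors total $O(K^a\epsilon|U_{\xi'}|+K^a\epsilon^2)$. Because $|U_{\xi'}(t_*)|\ge e^{-\Gamma}=\epsilon^{3/2}$, their relative size is $O(K^a\epsilon^{1/2})$.

Exactly one first-order term returns to frequency $\xi'$. It arises when $S$ acts on $\epsilon m_+U_{\xi'+\theta}$. For this wave, $\varrho=1-(1-\rho)\omega_\xi/\omega_\zeta$. On the second pulse, $|\omega_\xi/\omega_\zeta|\le CK^{1/24}\le C\sqrt\Gamma$. Hence

$$|m(\varrho)|\le e^{2|\varrho-1|}\le e^{C(1-\rho)\sqrt\Gamma}.$$

Let $\Pi=\frac12\int_{t_0}^{t_*}\omega_\xi\omega_\zeta\,dt$, so that $|\Pi|\le C\sqrt\Gamma$. Since $\xi'+\theta=\zeta-(1-\rho)\xi$, expanding the quadratic form $E$ gives

$$\left|\frac{U_{\xi'+\theta}\,U_\xi}{U_\zeta\,U_{\xi'}}\right|(t_*)=\exp\big(-2(1-\rho)(\Gamma-\Pi)\big).$$

Write the $\xi'$-component after the second pulse as $\mu U_{\xi'}$. Using $\int|\chi_-'|=1$, we obtain, for large $K$,

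$$|\mu-1|\le e^{-(1-\rho)\Gamma}+O(K^{-8})\le e^{-2/K}+O(K^{-8})\le1-1/K.$$

Thus $|\mu|\ge1/K$.

**Step 4: the other components decay.** The pulse coefficients are invariant under every translation that fixes $e_\theta$. By uniqueness, $w'$ has spectrum in $\xi'+\mathbb Z\theta$. Its Fourier coefficients have modulus at most 1.

Between the second pulse and $t_0+\Delta/2$, the evolution is free for a time of at least $\Delta/4$. For $l\ne0$ we have $|\xi'+l\theta|\ge c|l|K^{23/8}$. By (19), these components sum to $O(\exp(-cK^{5/2}))$ at time $t_0+\Delta/2$.

Finally, apply Lemma B.2 to $\zeta$ with $\tau=\Delta$. Its parameter is $\Gamma_0=K^{23/4}\Delta^3=K^{5/2}$, and its coefficients start only at $t_0+\Delta/2$. They erase $\epsilon U_\zeta$. By (13), they change the free wave $\mu U_{\xi'}$ by at most $CK^2\exp(-cK^{5/2})$. This proves (22). □

### B.5 Erasing All High Frequencies

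**Proof of Proposition 5.2.** For each $k\ge1$ with $|k\xi_0|\ge K_0$, reserve a time slot of length $4|k\xi_0|^{-13/12}$. The numbers $|k\xi_0|$ are at least one apart, so the total length is $O(K_0^{-1/12})$. For large $K_0$, the slots fit consecutively into a compact part of the interior of $I$. Order them so that slot $k$ immediately precedes slot $k-1$.

Fix $k_{\max}$, and set $f=g=0$ before its slot. Let $w_k$ be the solution starting from $e_{k\xi_0}$ at the left end of $I$. We construct the coefficients by downward induction on $k$, maintaining the following property.

At the start of slot $k$, with $K=|k\xi_0|$, every reserved index $k'\le k$ satisfies

$$w_{k'}=A_{k'}(e_{k'\xi_0}+z_{k'}),\qquad A_{k'}\ne0,\qquad \|z_{k'}\|_\infty\le e^{-K^2}. \tag{24}$$

This holds for $k=k_{\max}$, with every $z_{k'}=0$.

**First half of a slot.** Put $\xi=k\xi_0$ and $\Delta=K^{-13/12}$. Let $\tilde z$ and $U_\xi$ be the free evolutions of $z_k$ and $e_\xi$ from the start of the slot.

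After a time $\Delta$, estimate (19) bounds each space-time $C^N$ norm of $\tilde z$ by $e^{-K^2}$ times a polynomial in $K$. Throughout the slot, $|U_\xi|\ge\exp(-CK^{11/12})$.

Let $\chi$ fall from 1 to 0 during the second quarter of the slot. Apply Lemma B.1 there to $U_\xi+\chi\tilde z$. The resulting coefficients have $C^N$ norms at most $C_N\exp(-K^2+CK^{11/12})$. They make $w_k$ an exact multiple of $e_\xi$ at the midpoint. By (13), they change the evolution of each $e_{k'\xi_0}$, $k'<k$, by at most $\exp(-K^2+CK^{11/12})$.

**Second half of a slot.** Use Lemma B.3. The solution $w_k$ becomes zero, and it stays zero whatever the later coefficients are.

For $k'<k$, the wave $e_{k'\xi_0}$ crosses the full slot with a scalar factor of modulus at least $K^{-1}\exp(-CK^{11/12})$, up to the errors already estimated. By (13), the sup norms of $z_{k'}$ and of these errors do not grow. The new relative error is therefore at most

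$$\exp(CK^{11/12})\big(e^{-K^2}+e^{-cK^{5/2}}\big)\le e^{-(K-1)^2}$$

when $K_0$ is large. Since $|(k-1)\xi_0|\le K-1$, this restores (24).

**Passage to the limit.** Set the coefficients to zero after the last slot. On slot $k$, their $C^N$ norms are at most $C_N\exp(-c|k\xi_0|^{1/12})$, independently of $k_{\max}$. They are flat at the slot boundaries. Increasing $K_0$ gives the required smallness.

By Arzelà–Ascoli, a subsequence converges in $C^\infty$ as $k_{\max}\to\infty$. For fixed $k$, insert the smooth solution of the limit equation into the approximating equations. Its residual tends uniformly to zero, so the solutions converge uniformly by (13). Hence the limit operator annihilates every reserved mode. The coefficients are real, so complex conjugation covers negative $k$. □

**Proof of Theorem 4.3.** The coordinate pairs in (6) are independent, so it suffices to treat $d=1$. Put $\ell(t)=\int_0^te^{-\gamma r}dr$. When $\alpha=0$, the moving frame is

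$$y=(q+\ell(t)p,\ e^{-\gamma t}p),\qquad Z(t)=(\ell(t),e^{-\gamma t}),\qquad \det(Z,\dot Z)=-e^{-\gamma t}.$$

In this frame, the backward Kolmogorov equation is (11). Smooth coefficients on $I\times\mathbb T^2$, supported in the interior of $I$, lift to admissible functions that are periodic in $q$. Their norms (4) are at most a constant times their $C^N$ norms.

For (a), apply Proposition 5.2 with $I=[\delta/2,\delta]$ and $\xi_0=(1,0)$. Here $\omega_{\xi_0}=\ell$ is bounded below on $I$. On $[0,\delta/2]$ the evolution is free and only multiplies each mode by a scalar. Thus

$$\mathbb E[e^{ikq_T}\mid X_s=x]=0\qquad\text{for all }x,\ |k|\ge K_0,\ s\le T-\delta.$$

A measure on $\mathbb T$ with these Fourier coefficients has the stated density.

For (b), put $T'=T-\delta/2$ and take $f=g=0$ on $[T',T]$. For $\alpha\in C_c^\infty((T',T))$, the position $q_T$ equals $q_{T'}+\Lambda p_{T'}$ plus an independent Gaussian variable, modulo $2\pi$, where

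$$\Lambda=\int_{T'}^T\exp\Big(\int_{T'}^r(\alpha-\gamma)\Big)dr.$$

Scaling a nonnegative bump function makes $\Lambda$ any sufficiently large integer. At time $T'$, the conditional expectation of $e^{ikq_T}$ is then a multiple of $e_{k\xi_0}$, with $\xi_0=(1,\Lambda)$.

Anchor the moving frame at $T'$ and take $I=[0,\delta/2]$. We have $\omega_{\xi_0}=\ell+\Lambda e^{-\gamma t}\ge c_1|\xi_0|$, with $c_1$ independent of $\Lambda\ge1$. Choose $\Lambda\ge K_0$. Proposition 5.2 now erases every $k\ne0$, so $q_T$ is uniform. □

### B.6 Removing the Time Dependence

**Proof of Theorem 4.4.** We turn time into a state variable and run it at a random positive speed.

Apply Lemma B.2 with $Z(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $I=[0,1]$, writing $\vartheta$ for time. Take $t_0=0$, $\tau$ small and $K$ large. Extend the solution to $[-1,0]$ by the free-wave formula, and take its real part. Extend $f$ and $g$ by zero to $[-\pi,\pi]$ and then periodically.

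We obtain a smooth function $w(\vartheta,y)$ on $[-1,\infty)\times\mathbb T^2$ such that

$$\partial_\vartheta w=\mathcal Aw,\qquad \mathcal A=\tfrac12(1+g)D^2+fD,\qquad |g|\le\tfrac12.$$

It vanishes for $\vartheta\ge1$, while $w(\vartheta,\cdot)\not\equiv0$ for each $\vartheta\le0$.

On $\mathbb T^4$, with coordinates $(y,\vartheta,z)$, define

$$L=\varsigma(z)(\mathcal A-\partial_\vartheta)+\tfrac12\partial_z^2,\qquad \varsigma(z)=2+\cos z.$$

This equals $V_0+\frac12(V_1^2+V_2^2)$, where

$$V_1=\sqrt{\varsigma(1+g)}\,D,\qquad V_2=\partial_z,\qquad V_0=\varsigma\big(-\partial_\vartheta+(f-\tfrac14Dg)D\big).$$

Modulo $D$, the brackets $[V_2,V_0]$ and $[V_2,[V_2,V_0]]$ equal $\sin z\,\partial_\vartheta$ and $\cos z\,\partial_\vartheta$. The $C^\infty$-module generated by $V_1$, $V_2$ and all iterated brackets therefore contains $D$, $\partial_z$ and $\partial_\vartheta$. It also contains $[\partial_\vartheta,D]=\dot Z\cdot\nabla_y$. These four fields span everywhere, which is the parabolic Hörmander condition.

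For $\psi_0\in C_c^\infty((-1,0))$ and a standard Brownian motion $W$, put

$$\psi(t,\vartheta,z)=\mathbb E\,\psi_0\Big(\vartheta-\int_0^t\varsigma(z+W_r)\,dr\Big),\qquad \vartheta\in\mathbb R.$$

Then $\partial_t\psi=-\varsigma\,\partial_\vartheta\psi+\frac12\partial_z^2\psi$. Since $\varsigma\ge1$, we also have $\psi=0$ for $\vartheta\le t-1$.

The product $\psi w$ is thus supported in $t-1\le\vartheta\le1$, and it defines a smooth function on $[0,\infty)\times\mathbb T^4$. Because $\psi$ is independent of $y$ and $w$ is independent of $z$,

$$L(\psi w)=w\,\partial_t\psi+\varsigma\psi\,(\mathcal Aw-\partial_\vartheta w)=\partial_t(\psi w).$$

Hence $P_t(\psi_0w)=\psi(t)w$, which vanishes for $t\ge2$. The map $\psi_0\mapsto\psi_0w$ is injective, so $P_t$ has an infinite-dimensional kernel for $t\ge2$.

For arbitrary $t>0$, choose an integer $l$ with $lt\ge2$. The semigroup preserves $C^\infty(\mathbb T^4)$, and on this space $\dim\ker P_t^{\,l}\le l\dim\ker P_t$. Therefore $\ker P_t$ is infinite-dimensional as well. □
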